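# Limits of Frozen Parameterized Optimizers on Quadratics through Spectra that Resist Preconditioning

Claude

*Autonomous unpublished manuscript*

## Abstract

Meta-adaptive optimizers such as MADA search a parameterized space for the optimizer that suits a task. Their existing analysis suggests a constant-factor gain over the base optimizers. We ask how large the gain can be on quadratics with exact gradients. We study *frozen* optimizers, which combine a constant preconditioner with a time-invariant linear momentum rule shared by all coordinates. Both may be chosen after seeing the task.

For fixed $\varepsilon>0$ and large $\kappa$, we show that there is one quadratic, of condition number at most $\kappa$ and dimension $O(\ln^6\kappa\,\ln\ln\kappa)$, on which every frozen optimizer with a diagonal preconditioner has convergence time at least $(1-\varepsilon)\sqrt\kappa$. This holds even with unlimited memory, while plain heavy ball attains $\sqrt\kappa$. In dimensions $d$ at least this large, the bound extends to any prescribed family of $\exp(d^2/\mathrm{polylog}\,\kappa)$ preconditioners. For fixed $d$, diagonal preconditioners and a linear recursion on $p$ vectors, we prove the worst-case lower bound $\Omega(\kappa^{(d-1)/(p+2d-4)})$. We match it whenever $p-2$ is a multiple of $2(d-1)$.

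## 1 Introduction

No optimizer is known to be the best on every task, so it is natural to let the task choose one. Ozkara et al. (2024) do this with a *parameterized optimizer*, a polytope of update rules that contains Adam, Adan, Yogi and other methods. Their algorithm MADA moves in this polytope by hyper-gradient descent, and their variant MADA-FS retrains with the final coefficients held fixed. They prove that an interpolation of Adam and AVGrad improves a stochastic non-convex upper bound by a constant factor.

This leaves open what a richer parameterization and a perfect search could achieve. One could add many momentum rules and tune the second moment of each coordinate to the task. Standard lower bounds say little about this. They either fix the optimizer before the task, or need more dimensions than iterations.

In this work, we study the question on quadratics with exact gradients, where actual convergence rates can be compared. The task comes first, and the optimizer is chosen with full knowledge of it.

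**Contributions.** Our results are as follows.

- We prove that there are matrices whose eigenvalues no positive diagonal scaling can cluster on a logarithmic scale (Proposition 1).
- On one such quadratic, of dimension polylogarithmic in $\kappa$, every diagonally preconditioned frozen optimizer needs a $1-\varepsilon$ fraction of heavy ball's convergence time. Preconditioners described by nearly $d^2$ bits do not help either (Theorem 1).
- The bound also limits local linear-rate guarantees of adaptive methods that become frozen near the minimizer. These include a hyper-gradient version of the Adam–AVGrad interpolation (Corollary 1).
- In fixed dimension, polynomial gains are possible. We bound them for every memory size, and determine the worst-case exponent for an arithmetic progression of memory sizes (Theorem 2).

**Related work.** The closest result is due to Arjevani, Shalev-Shwartz and Shamir (2016). They prove an $\Omega(\kappa^{1/p})$ bound in fixed dimension for stationary $p$-step methods, and attain $\kappa^{1/3}$ on spectra with a large gap. Their class allows Hessian-dependent coefficient matrices. For shared momentum rules with diagonal preconditioners, we raise the exponent from $1/p$ to $(d-1)/(p+2d-4)$. This is strictly larger when $d,p\ge3$. Theorem 1 removes the dependence on $p$ altogether.

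The $\sqrt\kappa$ bound of Nemirovsky and Yudin (1983) applies to more general algorithms, but only for $O(d)$ iterations. Arjevani and Shamir (2016), Ugrinovskii et al. (2023) and Wu et al. (2024) obtain $\sqrt\kappa$ for an optimizer that must handle a whole interval of eigenvalues. The last two works build on Tannenbaum (1980). Goujaud et al. (2022) exploit spectral gaps with cyclic step sizes, and Mudrik et al. (2026) contrast convergence rates with finite termination. Forsythe and Straus (1955) give matrices whose condition number cannot be reduced by diagonal scaling. That property is insufficient here, because memory can exploit interior gaps.

Several of our tools are borrowed. Reading stability as an omitted-value condition is classical in control (Tannenbaum, 1980; Blondel, 1994). The projection argument in Lemma 1 is inspired by Basmajian (1993). We use the matrix diffusion of Norris et al. (1986) and a gap comparison of the kind known for Dyson's model (Tsai, 2016). The matrix in Theorem 2 uses displacement structure, as in Beckermann and Townsend (2017).

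## 2 Frozen Optimizers

We minimize $F(x)=\frac12x^\top Hx$ over $\mathbb R^d$, where $H$ is symmetric positive definite. The updates use only gradients, so placing the minimizer at zero loses no generality. Write $g_t=\nabla F(x_{t-1})$ and $\|x\|_H^2=x^\top Hx$. For a matrix with positive eigenvalues, $\operatorname{cond}(\cdot)$ is the ratio of the largest to the smallest.

The generic update of Ozkara et al. is $x_t=x_{t-1}-\alpha_t m_t/(\sqrt{v_t}+\epsilon)$. Its first moment $m_t$ is linear in past gradients, with coefficients shared across coordinates. Holding the learning rate, the coefficients and the second moment constant gives

$$
x_t=x_{t-1}-P\sum_{k=0}^{t-1}\mu_k\,g_{t-k}. \tag{1}
$$

We call (1) a *frozen optimizer*, for any symmetric positive definite $P$ and any real sequence $(\mu_k)$. Its *filter* is the formal series $M(w)=\sum_k\mu_kw^k$. It has *order $p$* if $M$ is rational of degree at most $p-1$. Equivalently, it can be run on $x_t$ and $p-1$ linear buffers.

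| First moment | Filter $M(w)$ | Order |
|---|---|---|
| Gradient descent | $1$ | 1 |
| Heavy ball, Adam, AMSGrad, AVGrad, Yogi | $\frac{1-\beta_1}{1-\beta_1w}$ | 2 |
| Adan, and MADA without Lion | $\frac{1-\beta_1}{1-\beta_1w}+\frac{\beta_3(1-\beta_3)(1-w)}{1-\beta_3w}$ | 3 |

*Table 1: First-moment rules as filters, without bias correction.*

Recursion (1) gives $x_t=\pi_t(PH)x_0$ for polynomials $\pi_t$ with generating series

$$
E_\lambda(w):=\sum_{t\ge0}\pi_t(\lambda)w^t=\frac1{1-w+\lambda wM(w)}. \tag{2}
$$

We define the *rate* and the *convergence time* by

$$
r=\sup_{x_0}\limsup_{t\to\infty}\|x_t\|_H^{1/t},\qquad \tau=\frac{1+r}{1-r},
$$

with $\tau=\infty$ if $r\ge1$. For large $\tau$, reducing the error by a factor $e$ asymptotically takes about $\tau/2$ steps. Tuned heavy ball has $\tau=\sqrt{\operatorname{cond}(H)}$ (Polyak, 1964).

## 3 On the Gain over Heavy Ball

### 3.1 A spectrum that resists preconditioning

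A preconditioner can help a filter without improving the condition number, by gathering the eigenvalues into a few clusters. To measure clustering, let $\lambda_1\le\dots\le\lambda_d$ be the eigenvalues of $PH$ and set

$$
\operatorname{len}_h(PH)=\sum_{j=1}^{d-1}\min\Big\{h,\ \ln\frac{\lambda_{j+1}}{\lambda_j}\Big\}.
$$

The union of the intervals of length $h$ centered at the points $\ln\lambda_j$ has measure $h+\operatorname{len}_h(PH)$. Clearly $\operatorname{len}_h(H)\le\ln\operatorname{cond}(H)$.

**Proposition 1.** *There is an absolute constant $C_1$ with the following property. Let $\kappa\ge36$, $0<h\le1$ and $N=C_1h^{-4}\ln^2\kappa$. Let $d\ge2$ satisfy $d\ge N\ln d$, and let $\mathcal P$ be a set of at most $e^{d^2/N}$ symmetric positive definite $d\times d$ matrices. Then there is an $H$ with $\operatorname{cond}(H)\le\kappa$ such that*

$$
\operatorname{len}_h(PH)\ge\ln\kappa-3h
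$$

*for every positive diagonal $P$ and every $P\in\mathcal P$.*

We generate $H$ by Brownian motion on invertible matrices. The log-eigenvalues of $PH$ then move as repelling particles, and $P$ only sets their starting positions. Without noise, a wider start keeps every gap wider. Appendix B shows that noise spoils this with probability exponentially small in $d^2/N$.

### 3.2 Lower bound for task-tuned optimizers

**Theorem 1 (One task for all frozen optimizers).** *There is an absolute constant $C$ with the following property. Let $\kappa\ge36$, $0<\varepsilon\le\frac12$ and $N=C\varepsilon^{-4}\ln^6(\kappa/\varepsilon)$. Let $d\ge2$ satisfy $d\ge N\ln d$, and let $\mathcal P$ be a set of at most $e^{d^2/N}$ symmetric positive definite $d\times d$ matrices. Then there is an $H$ with $\operatorname{cond}(H)\le\kappa$ on which every frozen optimizer, with $P$ diagonal or in $\mathcal P$, has*

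$$
\tau\ge\tau_*:=(1-\varepsilon)\sqrt\kappa .
$$

*Moreover, put $r_*=(\tau_*-1)/(\tau_*+1)$. If such an optimizer satisfies $\|x_t\|_H\le Br^t\|x_0\|_H$ for all $x_0$ and all $t\le T$, where $0<r<r_*$, then*

$$
(r_*/r)^T\le12\,(T+1)^2B^2\operatorname{cond}(PH). \tag{3}
$$

The proof is in Appendix A.

**Remark.** Heavy ball shows that the leading constant is optimal. The other two parameters are optimal up to powers of $\ln\kappa$ when $\varepsilon$ is fixed.

- Dimension $O(\ln^6\kappa\,\ln\ln\kappa)$ suffices. Dimension $\Omega(\ln\kappa)$ is necessary, by Theorem 2(b) with $m=1$.
- A family of $(5\kappa)^{d^2}$ preconditioners makes every task easy. Take a $\frac12$-net of $\{I\preceq A\preceq\kappa I\}$ in operator norm. A member close to a multiple of $H^{-1}$ gives $\operatorname{cond}(PH)\le3$.

Inequality (3) makes the obstruction visible in finite time. Take $\varepsilon=\frac14$, with $B$ and $\operatorname{cond}(PH)$ polynomial in $\kappa$. Then a guarantee with convergence time $\sqrt\kappa/2$ fails within $O(\sqrt\kappa\ln\kappa)$ steps.

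### 3.3 Learned coefficients

**Corollary 1.** *Let $H$ and $r_*$ be as in Theorem 1. Consider*

$$
x_t=x_{t-1}-P_t\sum_{k<t}\mu_{t,k}\,g_{t-k},
$$

*where $P_t$ and $\mu_{t,k}$ may depend on the trajectory. Suppose that, for each $t$ and $k$, we have $P_t\to P$ and $\mu_{t,k}\to\mu_k$ as $x_0\to0$, with $P$ positive diagonal. If $\|x_t\|_H\le Br^t\|x_0\|_H$ for all $t$ and all $x_0$ in a neighborhood of zero, then $r\ge r_*$.*

*Proof.* Start from $x_0=\delta u$ and let $\delta\to0$. By induction on $t$, the vector $x_t/\delta$ tends to the iterate of (1) started at $u$. That frozen optimizer inherits the guarantee for every $u$, so Theorem 1 applies. ∎

For example, consider the Adam–AVGrad normalization analyzed in Appendix A of Ozkara et al.:

$$
x_t=x_{t-1}-\frac{\alpha m_t}{\sqrt{\epsilon+\rho v_t+(1-\rho)v_t^{(sum)}}},\qquad \epsilon>0.
$$

Use the Adam or Adan first moment, and learn $(\beta_1,\beta_2,\beta_3,\rho)$ by projected hyper-gradient steps. Initialize the moving averages at zero. The coefficients and $v_0^{(sum)}\ge0$ may be arbitrary, for instance taken from an earlier run. Each step is continuous in the state, and nothing moves when $x_0=0$. Hence Corollary 1 applies.

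**Remark.** Coefficients that keep moving near the minimizer can do exponentially better. Gradient descent with the successive step sizes $1/\lambda_j(H)$ terminates in $d$ steps in exact arithmetic. On our task, this schedule between two base optimizers takes $\mathrm{polylog}\,\kappa$ steps. We do not claim that hyper-gradient descent finds it.

## 4 Memory and Dimension

In low dimension, more optimizer states give polynomial gains. The next theorem quantifies them.

**Theorem 2 (Trade-off between memory and dimension).** *Let $d\ge2$ and $\kappa\ge1$.*

*(a) There is a $d\times d$ matrix $H$ with $\operatorname{cond}(H)\le\kappa$ on which every frozen optimizer of order $p\ge2$ with diagonal $P$ has*

$$
\tau\ge c_{d,p}\,\kappa^{\frac{d-1}{p+2d-4}},
$$

*where $c_{d,p}>0$ depends only on $d$ and $p$.*

*(b) Let $m\ge0$ be an integer and $p=2+2m(d-1)$. For every $d\times d$ matrix $H$ with $\operatorname{cond}(H)\le\kappa$, some frozen optimizer of order $p$ with $P=I$ has*

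$$
\tau\le C_m^{\,d}\,\kappa^{\frac1{2m+2}}=C_m^{\,d}\,\kappa^{\frac{d-1}{p+2d-4}},
$$

*where $C_m$ depends only on $m$.*

The proof is in Appendix C.

**Remark.** Lowering the worst-case exponent from $\frac12$ to $\frac14$ takes order exactly $2d$. The first moment of MADA without Lion has order 3. On the task in (a), its frozen versions therefore improve on $\sqrt\kappa$ by at most a factor $O_d(\kappa^{1/(4d-2)})$.

## 5 Conclusion

On quadratics of fixed dimension, a task-tuned frozen optimizer can gain a power of $\kappa$ over heavy ball. In polylogarithmic dimension, there is already a task where no choice of filter and diagonal preconditioner gains more than a factor $1/(1-\varepsilon)$.

**Limitations.** Our lower bounds concern worst-case quadratics with exact gradients. They neither contradict nor sharpen the stochastic bound of Ozkara et al. For evolving second moments and learned coefficients, we only limit local guarantees. Sign updates such as Lion and general learning-rate schedules are not covered. The matrix in Theorem 1 comes from a probabilistic argument. The filters in Theorem 2(b) use knowledge of the spectrum, and we do not bound their transients.

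**Future work.** For fixed $\varepsilon$, the smallest dimension in Theorem 1 lies between the orders $\ln\kappa$ and $\ln^6\kappa\,\ln\ln\kappa$. The exact exponent for the remaining values of $p$ is also left open.

## References

- Y. Arjevani, S. Shalev-Shwartz, O. Shamir. On lower and upper bounds in smooth and strongly convex optimization. *JMLR*, 2016. arXiv:1503.06833.
- Y. Arjevani, O. Shamir. On the iteration complexity of oblivious first-order optimization algorithms. *ICML*, 2016.
- A. Basmajian. The orthogonal spectrum of a hyperbolic manifold. *Amer. J. Math.*, 1993.
- B. Beckermann, A. Townsend. On the singular values of matrices with displacement structure. *SIAM J. Matrix Anal. Appl.*, 2017.
- V. Blondel. *Simultaneous Stabilization of Linear Systems*. Springer, 1994.
- G. Forsythe, E. Straus. On best conditioned matrices. *Proc. AMS*, 1955.
- B. Goujaud, D. Scieur, A. Dieuleveut, A. Taylor, F. Pedregosa. Super-acceleration with cyclical step-sizes. *AISTATS*, 2022.
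- L. Mudrik, I. Kaminer, P. Khargonekar. First-order optimization as minimum-time control. arXiv:2608.13915, 2026.
- A. Nemirovsky, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- J. Norris, L. C. G. Rogers, D. Williams. Brownian motions of ellipsoids. *Trans. AMS*, 1986.
- K. Ozkara, C. Karakus, P. Raman, M. Hong, S. Sabach, B. Kveton, V. Cevher. MADA: Meta-adaptive optimizers through hyper-gradient descent. arXiv:2401.08893, 2024.
- B. Polyak. Some methods of speeding up the convergence of iteration methods. *USSR Comput. Math. Math. Phys.*, 1964.
- A. Tannenbaum. Feedback stabilization of linear dynamical plants with uncertainty in the gain factor. *Int. J. Control*, 1980.
- L.-C. Tsai. Infinite dimensional stochastic differential equations for Dyson's model. *Probab. Theory Related Fields*, 2016.
- V. Ugrinovskii, I. Petersen, I. Shames. A robust control approach to asymptotic optimality of the heavy ball method for optimization of quadratic functions. *Automatica*, 2023.
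- W. Wu, J. Chen, M. Jovanović, T. Georgiou. Tannenbaum's gain-margin optimization meets Polyak's heavy-ball algorithm. arXiv:2409.19882, 2024.

# Appendix

## A Proof of Theorem 1

A fast optimizer yields a meromorphic function that omits the eigenvalues of $PH$ on a large disc. We first bound the radius of such a disc in terms of $\operatorname{len}_h$.

**Lemma 1.** *Let $\Lambda=\{\lambda_1<\dots<\lambda_n\}\subset(0,\infty)$, $0<h\le1$ and $0<r<1$. Suppose $f$ is meromorphic on $|w|<1/r$, is real on the real axis, omits $\Lambda$, and has $f(0)=\infty$ and $f(1)=0$. With $\ell=\ln\frac{1+r}{1-r}$,*

$$
\operatorname{len}_h(\Lambda)\le(2+h)\,\ell+h\big(5+\ln(1/h)\big).
$$

*Proof.* We may assume $\operatorname{len}_h(\Lambda)>4h$. Let $a$ be the first index with $\lambda_a\ge e^h\lambda_1$, and let $b$ be the last with $\lambda_b\le e^{-h}\lambda_n$. The gaps below $\lambda_a$ contribute at most $2h$ to $\operatorname{len}_h$, and so do the gaps above $\lambda_b$. Hence $2\le a<b\le n-1$.

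**Uniformization.** Give $\hat{\mathbb C}\setminus\Lambda$ its complete metric of curvature $-1$. Conjugation is an isometry, so the $n$ arcs of $\hat{\mathbb R}\setminus\Lambda$ are geodesics. A branch $\varphi$ of the inverse universal covering therefore maps the upper half-plane conformally onto an ideal $n$-gon. It extends analytically across these arcs.

We model the hyperbolic plane by the strip $|\operatorname{Im}\zeta|<\pi/2$ with metric $|d\zeta|/\cos(\operatorname{Im}\zeta)$. Normalize $\varphi$ so that the arc $J=\hat{\mathbb R}\setminus[\lambda_1,\lambda_n]$ maps onto the real axis and the polygon lies above it. Then $\lambda_1$ and $\lambda_n$ correspond to $+\infty$ and $-\infty$. The other vertices are $\xi_j+i\pi/2$, with $\xi_2>\dots>\xi_{n-1}$.

The path $f([0,1])$ joins $\infty$ to $0$ inside $J$. The segment $[0,1]$ has hyperbolic length $\ell$ in the disc, so the Schwarz–Pick lemma gives

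$$
\ell_0:=\varphi(0)-\varphi(\infty)\le\ell .
$$

The harmonic function $u=\operatorname{Im}\varphi$ takes values in $[0,\pi/2]$ and vanishes on $J$. Poisson's formula gives $\varphi(z)=\varphi(\infty)+\frac1\pi\int_{\lambda_1}^{\lambda_n}\frac{u(x)}{x-z}\,dx$. In particular,

$$
\ell_0=\frac1\pi\int_{\lambda_1}^{\lambda_n}u(x)\frac{dx}x,\qquad \varphi'(0)\le\frac1{2\lambda_1}. \tag{4}
$$

**Depth of the sides.** Consider a geodesic whose endpoints lie on the top edge of the strip, at distance $\Delta$ from each other. The map $\zeta\mapsto e^\zeta$ sends it to a semicircle that subtends the angle $\arcsin\tanh(\Delta/2)\le\Delta/2$ at the origin. Thus, for $a\le j<b$,

$$
u\ge\frac\pi2-\frac{\xi_j-\xi_{j+1}}2\quad\text{on }(\lambda_j,\lambda_{j+1}).
$$

In the integral (4), keep from each such gap a part of logarithmic length $\min\{h,\ln(\lambda_{j+1}/\lambda_j)\}$. The losses telescope, and we obtain

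$$
\ell_0\ge\frac{\operatorname{len}_h(\Lambda)-4h}2-\frac h{2\pi}(\xi_a-\xi_b). \tag{5}
$$

**Position of the vertices.** Suppose $X:=\xi_a-\varphi(0)>0$. Let $\omega$ be the harmonic measure of $[\lambda_1,\lambda_a]$ in the upper half-plane. On the set where $\operatorname{Re}\varphi<\xi_a$, we claim that

$$
\omega(z)\le\frac2\pi\arg\frac{1+e^{2(\varphi(z)-\xi_a)}}{1-e^{2(\varphi(z)-\xi_a)}}.
$$

The right side is harmonic, lies in $[0,1]$, and equals $1$ where $\operatorname{Re}\varphi=\xi_a$. Vertical segments of the strip are geodesics, so the sides between $\lambda_1$ and $\lambda_a$ lie in $\operatorname{Re}\zeta>\xi_a$. Therefore $\omega$ vanishes at all but finitely many real boundary points of the set. The maximum principle for bounded harmonic functions proves the claim.

Both sides vanish at $z=0$. Comparing their normal derivatives there gives

$$
\frac1\pi\Big(\frac1{\lambda_1}-\frac1{\lambda_a}\Big)\le\frac{4\varphi'(0)}{\pi\sinh2X}.
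$$

By (4) and $1-\lambda_1/\lambda_a\ge h/2$, we get $\sinh 2X\le4/h$. Thus $X\le\frac12\ln(9/h)$, which also holds if $X\le0$. The reflections $z\mapsto1/\bar z$ and $\zeta\mapsto-\bar\zeta$ give the same bound for $\varphi(\infty)-\xi_b$. Hence $\xi_a-\xi_b\le\ell_0+\ln(9/h)$. Substituting into (5) yields

$$
\operatorname{len}_h(\Lambda)\le\Big(2+\frac h\pi\Big)\ell_0+4h+\frac h\pi\ln\frac9h,
$$

which implies the lemma. ∎

**Choice of the task.** Set $h=\varepsilon/(4\ln(\kappa/\varepsilon))$ and $C=256C_1$, and take $H$ from Proposition 1. Fix an admissible $P$. Let $\Lambda$ be the spectrum of $PH$, with smallest element $\lambda_1$.

No function as in Lemma 1 exists for $r=r_*$. Otherwise, since $\ell=\ln\tau_*\le\frac12\ln\kappa-\varepsilon$, the lemma and the proposition would give

$$
2\varepsilon\le h\Big(\tfrac12\ln\kappa+8+\ln\frac1h\Big)\le4h\ln\frac\kappa\varepsilon=\varepsilon .
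$$

The second inequality uses $\ln(\kappa/\varepsilon)\ge4$.

**Proof of (3).** Applied to eigenvectors, the assumed guarantee gives $|\pi_t(\lambda)|\le Br^t$ for $\lambda\in\Lambda$ and $t\le T$. Let $\tilde E_\lambda$ be the series (2) truncated after degree $T$, and put

$$
S=(1-w)\tilde E_{\lambda_1},\qquad f=\frac{\lambda_1S}{S-1}.
$$

This real rational function has $f(0)=\infty$ and $f(1)=0$, and it omits $\lambda_1$ on $\mathbb C$. It must therefore take some other value $\lambda\in\Lambda$ at a point $w_0$ with $|w_0|<1/r_*\le2$. With $\theta=\lambda_1/\lambda$, this means $S(w_0)=1/(1-\theta)$.

By (2), we have $E_\lambda-\theta E_{\lambda_1}=(1-\theta)(1-w)E_{\lambda_1}E_\lambda$ as formal series. So the polynomial

$$
Q=\tilde E_\lambda-\theta\tilde E_{\lambda_1}-(1-\theta)S\tilde E_\lambda
$$

has terms only in degrees $T+1,\dots,2T+1$. These come from the last product, so the coefficient of degree $t$ has modulus at most $2(T+1)B^2r^{t-1}$. Also $Q(w_0)=-\theta\tilde E_{\lambda_1}(w_0)$. Consequently,

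$$
\frac1{\operatorname{cond}(PH)}\le\frac\theta{1-\theta}=|1-w_0|\,|Q(w_0)|\le12(T+1)^2B^2(r/r_*)^T .
$$

This is (3). If the rate of the optimizer were below $r_*$, some pair $B$ and $r<r_*$ would satisfy the guarantee for every $T$. That contradicts (3) as $T\to\infty$, so $\tau\ge\tau_*$. ∎

## B Setup and Proof of Proposition 1

**Setup.** Let $\psi(x)=\coth(x/2)$ and $b_i(y)=\sum_{j\ne i}\psi(y_i-y_j)$. The function $\psi$ is odd. On $(0,\infty)$ it is decreasing, convex and larger than $1$.

**Fact 1 (Norris, Rogers and Williams, 1986).** *Let $\mathsf W_s$ be a $d\times d$ matrix of independent standard Brownian motions, and let $G$ solve the Stratonovich equation $\partial G=(\partial\mathsf W)G$ with $G_0=I$. Then $G_s$ is invertible. If $P\succ0$ has distinct eigenvalues, the ordered log-eigenvalues $y_1<\dots<y_d$ of $G_sPG_s^\top$ almost surely never collide, and*

$$
dy_i=2\,dW_i+b_i(y)\,ds
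$$

*for independent standard Brownian motions $W_i$.*

We will take $H=G_s^\top G_s$ at a deterministic time $s$. Then $PH$ and $G_sPG_s^\top$ have the same spectrum. Put

$$
\Gamma=\ln\kappa,\qquad\sigma=\Gamma/d,\qquad k=\Big\lfloor\frac{h^2}{1024\,\sigma}\Big\rfloor,\qquad\Xi=\kappa d^8 .
$$

For large $C_1$, we have $\Gamma\le d$, $\;8/d\le h/2$, $\;1\le k<d$ and $k\ge h^2/(2048\sigma)$.

We use one perturbation bound repeatedly. If each ordered log-eigenvalue moves by at most $d^{-2}$, then $\operatorname{len}_h$ changes by at most $2/d$. By the min–max principle, this applies to $PH$ and $P'H$ whenever $e^{-1/d^2}P\preceq P'\preceq e^{1/d^2}P$.

**Step 1: a finite family.** Take $\mathcal P$ together with all diagonal matrices whose entries have the form $e^{j/d^2}\in[1,\Xi^d]$ with $j$ an integer. Perturb each member, within the factor just stated, to have distinct eigenvalues. The resulting family $\mathcal Q$ satisfies

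$$
|\mathcal Q|\le e^{d^2/N}+(10d^4)^d .
$$

**Step 2: the flow without noise.** Under $\dot y=b(y)$, the gaps $\Delta_i=y_{i+1}-y_i$ obey

$$
\dot\Delta_i=2\psi(\Delta_i)-\sum_{j\ne i,i+1}\big[\psi(a_{ij})-\psi(a_{ij}+\Delta_i)\big], \tag{6}
$$

where $a_{ij}$ is the distance from $y_j$ to $[y_i,y_{i+1}]$. Each bracket is positive, so the gaps stay bounded on bounded time intervals. The flow is gradient ascent for $2\sum_{i<j}\ln\sinh((y_j-y_i)/2)$, so no gap collapses. It therefore exists for all time.

By convexity, each bracket decreases in $a_{ij}$. Thus the right side of (6) is nondecreasing in every gap other than $\Delta_i$. Kamke's comparison theorem applies to such systems: a subsolution that starts coordinatewise below a supersolution stays below it.

Let $z$ be the flow started at $z_i(0)=i\eta$. Here $\eta>0$ is smaller than $h/(2d)$ and than every log-eigenvalue gap of every member of $\mathcal Q$. Let $s_*$ be the time at which $z_d-z_1=\Gamma-h$. This range grows at speed at least $2(d-1)\ge d$, so $s_*\le\sigma$.

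For $P\in\mathcal Q$, let $\bar y$ be the flow started at the log-eigenvalues of $P$. By comparison,

$$
\bar y_j(s_*)-\bar y_i(s_*)\ge z_j(s_*)-z_i(s_*)\qquad(i<j). \tag{7}
$$

**Lemma 2.** *If $\eta$ is small enough, then $z_j(s_*)-z_i(s_*)\le h/4$ whenever $0\le j-i\le k$.*

*Proof.* The brackets in (6) are positive. Hence the gaps of any $k+1$ consecutive particles form a subsolution of the system with only $k+1$ particles.

Let $\zeta_0<\dots<\zeta_k$ be the zeros of the Hermite polynomial of degree $k+1$. They satisfy the classical relations $\sum_{j\ne i}(\zeta_i-\zeta_j)^{-1}=\zeta_i$ and $|\zeta_i|\le\sqrt{2k}$. The function $\psi(x)-2/x$ extends smoothly through zero, with derivative in $[0,\frac16]$. So, in the smaller system and for $a>0$,

$$
b_{i+1}(a\zeta)-b_i(a\zeta)\le\Big(\frac2a+\frac{(k+1)a}6\Big)(\zeta_{i+1}-\zeta_i).
$$

Take $a(s)=\sqrt{2\sigma+6s}$. For $s\le\sigma$, we have $(k+1)a^2\le16k\sigma\le6$, so the factor in parentheses is at most $3/a=\dot a$. The gaps of $a(s)\zeta$ are therefore a supersolution, and they start above $\eta$ if $\eta$ is small. Their sum is at most $2\sqrt{2k}\sqrt{8\sigma}\le h/4$. ∎

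Fix such an $\eta$ and set $H=G_{s_*}^\top G_{s_*}$.

**Step 3: the effect of noise.** Let $y$ be the process of Fact 1 and $\bar y$ the flow with the same start. Put $\delta=y-\bar y$. For every nondecreasing $\phi$,

$$
\sum_i\phi(\delta_i)\big(b_i(y)-b_i(\bar y)\big)=\sum_{i>j}\big(\phi(\delta_i)-\phi(\delta_j)\big)\big(\psi(y_i-y_j)-\psi(\bar y_i-\bar y_j)\big)\le0. \tag{8}
$$

The function $(\sigma+s)^{-d/2}\exp\big(\|\delta\|^2/(8(\sigma+s))\big)$ is annihilated by $\partial_s+2\sum_i\partial_{\delta_i}^2$. By Itô's formula and (8) with $\phi(x)=x$, it is a nonnegative local supermartingale along the process. Hence

$$
\mathbb E\exp\big(\|\delta(s_*)\|^2/(16\sigma)\big)\le2^{d/2}. \tag{9}
$$

Similarly, (8) with $\phi(x)=x$ and $\phi(x)=x^3$ gives, after localization, $\mathbb E\|\delta(s)\|^2\le4sd$ and

$$
\mathbb E\sum_i\delta_i(s_*)^4\le24\int_0^{s_*}\mathbb E\|\delta(s)\|^2\,ds\le48\,d\sigma^2. \tag{10}
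$$

Call an index $i$ *bad* if $|\delta_i(s_*)|>h/4$. By (9), the probability that some $P\in\mathcal Q$ has at least $k$ bad indices is at most

$$
|\mathcal Q|\,2^{d/2}e^{-kh^2/(256\sigma)}\le|\mathcal Q|\,2^{d/2}\exp\big(-2^{-19}C_1d^2/N\big).
$$

Since $d\ln d\le d^2/N$, this is at most $\frac14$ for large $C_1$.

Apply (10) to $P_0=\operatorname{diag}(e^{i\eta})_{i=1}^d$, whose noiseless flow is $z$. The probability that it has any bad index is at most $48\cdot256\,\Gamma^2/(dh^4)\le\frac14$. Fix an outcome that avoids both events. Then

$$
\ln\operatorname{cond}(H)\le\ln\operatorname{cond}(P_0H)+d\eta\le(\Gamma-h)+\frac h2+\frac h2=\Gamma .
$$

**Step 4: members of the family.** Fix $P\in\mathcal Q$ and evaluate everything at time $s_*$. Let $i_1<\dots<i_n$ be the indices that are not bad. Consecutive ones differ by at most $k$, and $i_1-1$ and $d-i_n$ are at most $k$. Consider the intervals

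$$
\big[\bar y_{i_l},\ \bar y_{i_l}+z_{i_{l+1}}-z_{i_l}\big],\qquad 1\le l<n .
$$

By (7), their interiors are disjoint. By Lemma 2, each has length at most $h/4$, so it lies in $[y_{i_l}-\frac h2,y_{i_l}+\frac h2]$. Their total length is $z_{i_n}-z_{i_1}\ge\Gamma-\frac{3h}2$, again by Lemma 2. Therefore $\operatorname{len}_h(PH)\ge\Gamma-\frac{5h}2$.

Undoing the perturbation and the rounding of Step 1 gives

$$
\operatorname{len}_h(PH)\ge\Gamma-\frac{5h}2-\frac4d \tag{11}
$$

for all $P\in\mathcal P$ and all diagonal $P$ with entries in $[1,\Xi^d]$.

**Step 5: all diagonal matrices.** Let $D$ be positive diagonal, and order the coordinates so that its entries are nonincreasing. Cut them into blocks wherever two consecutive entries have ratio at least $\Xi$. Rescale the blocks so that these ratios equal $\Xi$ and the smallest entry is $1$. The result $D'$ satisfies (11).

Let $H=LL^\top$ be the Cholesky factorization in this order, and let $L_0$ be the block diagonal part of $L$. Then $L_0^{-1}$ is the block diagonal part of $L^{-1}$. So $\|L_0\|\le\|L\|$ and $\|L_0^{-1}\|\le\|L^{-1}\|$. Write

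$$
D^{1/2}L=(I+Z)D^{1/2}L_0,\qquad Z=D^{1/2}(LL_0^{-1}-I)D^{-1/2}.
$$

The matrix $Z$ is strictly block lower triangular, with entries of modulus at most $\sqrt{\kappa/\Xi}$. Hence $\|Z\|\le d^{-3}$. The ordered log-eigenvalues of $DH$ and $DL_0L_0^\top$ thus differ by at most $4d^{-3}\le d^{-2}$. The same holds for $D'$.

For both $DL_0L_0^\top$ and $D'L_0L_0^\top$, the spectra of different blocks are separated by a ratio of at least $\Xi/\kappa>e^h$. Within a block, the two spectra differ by a scalar factor. The two matrices therefore have the same $\operatorname{len}_h$. It follows that

$$
\operatorname{len}_h(DH)\ge\operatorname{len}_h(D'H)-\frac4d\ge\Gamma-3h. \qquad∎
$$

## C Proof of Theorem 2

Put $K(w)=wM(w)/(1-w)$, so that $E_\lambda=1/\big((1-w)(1+\lambda K)\big)$. For an optimizer of order $p$, the function $K$ is rational of degree at most $p$.

### C.1 The lower bound

**The task.** For $\gamma\ge2$, set $a_i=i/(d\sqrt\gamma)$ and

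$$
H_{ij}=\frac1{1-a_ia_j}=\sum_{k\ge0}a_i^ka_j^k .
$$

The first $d$ terms form the Gram matrix of a Vandermonde matrix. So $\lambda_{\min}(H)\ge c_d\gamma^{-(d-1)}$, while $\lambda_{\max}(H)\le2d$. Thus $\operatorname{cond}(H)\le A_d\gamma^{d-1}$ for a constant $A_d$. Choose $\gamma=(\kappa/A_d)^{1/(d-1)}$. If this is below $2$, use $H=I$ instead. Since $\tau\ge1$ always holds, it suffices to treat $\gamma$ large in terms of $d$ and $p$.

Let $P$ be positive diagonal, $Y=P^{1/2}HP^{1/2}$ and $X=\operatorname{diag}(a_i)$. Then $Y-XYX$ is positive semidefinite of rank one. Interlacing and $\|X\|^2=1/\gamma$ give

$$
\lambda_j(Y)\le\lambda_{j+1}(XYX)\le\lambda_{j+1}(Y)/\gamma .
$$

So the eigenvalues of $PH$ satisfy $\lambda_{j+1}\ge\gamma\lambda_j$ for every such $P$.

**Characteristic polynomials.** Assume the rate is $r<1$. Substitute $w=1/(1+s)$ and write $K=V(s)/U(s)$ in lowest terms, with $U$ monic. Since $K$ vanishes at $w=0$, we have $\deg V<\deg U\le p$. With $\chi_j=U+\lambda_jV$,

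$$
E_{\lambda_j}=\frac{(1+s)\,U(s)}{s\,\chi_j(s)}.
$$

This function has no pole in $|1+s|>r$. Hence $U(0)=0$, and every root of $\chi_j$ lies in $|1+s|\le r$. In particular, the roots have negative real parts and moduli in $[1-r,2]$.

**Lemma 3.** *Let $\chi=\sum_k c_ks^k$ be real and monic, of degree at most $p$, with all roots in the open left half-plane. For real $u$ and $0\le i\le k<l\le\deg\chi$,*

$$
\max\{c_ke^{ku},\,c_{k+1}e^{(k+1)u}\}\ge2^{-p}\min\{c_ie^{iu},\,c_le^{lu}\}.
$$

*Proof.* List the roots by increasing modulus, with conjugate pairs adjacent. Let $\Pi_k$ be the product of the moduli of all but the first $k$ roots. Then $c_k\le2^p\Pi_k$. If cutting the list after $k$ roots splits no pair, then $\chi$ factors accordingly into two monic polynomials with positive coefficients, so $c_k\ge\Pi_k$. At least one of two consecutive cuts splits no pair. Finally, $\Pi_ke^{ku}$ is log-concave in $k$, so its minimum over $[i,l]$ is attained at an endpoint. ∎

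**Counting slopes.** For a polynomial $Q=\sum_k Q_ks^k$, let $\|Q\|_u=\max_k|Q_k|e^{ku}$. Let $\iota_Q(u)$ be the largest maximizing index, which is nondecreasing in $u$. The function

$$
\Phi(u)=\ln\|U\|_u-\ln\|V\|_u
$$

is continuous and piecewise linear, with slope $\iota_U-\iota_V\le p$. Put $c=(p+2)\ln2$, $\;u_1=\ln(1-r)$ and $u_d=\ln2$. The bounds on the roots give

$$
\|\chi_1\|_{u_1}\le2^p|\chi_1(0)|\le2^p\lambda_1\|V\|_{u_1},\qquad\|\chi_d\|_{u_d}\le2^p\|U\|_{u_d}.
$$

By the triangle inequality, $\Phi(u_1)\le\ln\lambda_1+c$ and $\Phi(u_d)\ge\ln\lambda_d-c$. For large $\gamma$, we can therefore choose $u_1<u_2<\dots<u_d$ with $\Phi(u_j)=\ln\lambda_j$ for $1<j<d$. We claim that

$$
\iota_U(u_j-c)-\iota_V(u_j+c)\le2\qquad(1<j<d). \tag{12}
$$

To see this, measure each term by its modulus at $s=e^{u_j}$, in units of $\|U\|_{u_j}=\lambda_j\|V\|_{u_j}$. Terms of $U$ with index below $\iota_U(u_j-c)$ have size at most $e^{-c}$. So do terms of $\lambda_jV$ with index above $\iota_V(u_j+c)$.

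If (12) failed, $\chi_j$ would have two consecutive terms of size at most $2e^{-c}$. They would lie between its terms of indices $\iota_V(u_j)$ and $\iota_U(u_j)$, both of size at least $1-e^{-c}$. Since $2e^{-c}<2^{-p}(1-e^{-c})$, this contradicts Lemma 3.

Let $n_j=\iota_U(u_{j+1}-c)-\iota_V(u_j+c)$ for $1\le j<d$. Regrouping the sum and using (12) gives

$$
\sum_jn_j\le p+2(d-2).
$$

On $[u_j,u_{j+1}]$, the function $\Phi$ rises by at least $\ln\gamma-2c$. The parts within distance $c$ of the endpoints account for at most $2pc$. On the remaining part, the slope is at most $n_j$. For large $\gamma$, it follows that $n_j\ge1$ and

$$
n_j(u_{j+1}-u_j)\ge\ln\gamma-2(p+1)c .
$$

Divide by $n_j$, sum over $j$, and apply Cauchy–Schwarz:

$$
\ln\frac2{1-r}=u_d-u_1\ge\frac{(d-1)^2}{p+2d-4}\big(\ln\gamma-2(p+1)c\big).
$$

Since $\tau\ge1/(1-r)$ and $\gamma^{d-1}=\kappa/A_d$, part (a) follows. ∎

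### C.2 The upper bound

For $m=0$, use heavy ball. Let $m\ge1$, and let $\lambda_1<\dots<\lambda_n$ be the distinct eigenvalues of $H$. Define

$$
\nu(\lambda)=\frac{\lambda-\lambda_1/2}{2\lambda_n-\lambda},\qquad c_j=\log_4\nu(\lambda_j).
$$

The $c_j$ increase, and $c_n-c_1\le\log_4(4\kappa)$. Moreover, $-1=\nu(\infty)<\nu(0)<0$, $\;\log_4|\nu(0)|\ge c_1-1$ and $c_n\ge-1$. We construct a rapidly growing rational function $R$ that takes the values $\nu(\lambda_j)$ only on the positive axis.

**A piecewise linear profile.** We build disjoint finite sets of integers $\mathcal A,\mathcal B$, the function

$$
\Psi(u)=u+\sum_{i\in\mathcal A}(u-i)_+-\sum_{i\in\mathcal B}(u-i)_+,
$$

and points $u_j$ with $\Psi(u_j)=c_j$. Start with empty sets and $u_1=c_1$. Given $u_j$, put

$$
\Delta=c_{j+1}-c_j,\qquad a=\lceil u_j+3\rceil,\qquad l=\Big\lfloor\frac{\Delta-m-6}{m+1}\Big\rfloor .
$$

- If $l<m$, set $u_{j+1}=u_j+\Delta$.
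- Otherwise, add $a,\dots,a+m-1$ to $\mathcal A$, add $a+l,\dots,a+l+m-1$ to $\mathcal B$, and set $u_{j+1}=u_j+\Delta-ml$.

In the second case, $u_{j+1}\ge u_j+l+m+6$. So every $u_j$ is at distance at least $3$ from $\mathcal A\cup\mathcal B$, and the two sets have equally many elements below it. The slope of $\Psi$ is at least $1$, and in both cases

$$
u_{j+1}-u_j\le\frac{c_{j+1}-c_j}{m+1}+(m+3)^2. \tag{13}
$$

**The rational function.** Let

$$
R(x)=x\,\frac{\prod_{i\in\mathcal A}(1-4^{-i}x)}{\prod_{i\in\mathcal B}(1-4^{-i}x)},
$$

which has degree $|\mathcal A|+1\le1+m(d-1)$. For $x=\pm4^u$, we have $|1-4^{-i}x|=4^{(u-i)_+}\,|1\mp4^{-|u-i|}|$. Summing the absolute logarithms of the last factor over all integers $i$ gives

$$
\big|\log_4|R(x)|-\Psi(u)\big|<2. \tag{14}
$$

This holds for $x=-4^u$ with $u$ real, and for $x=4^u$ with $u\in\mathbb Z+\frac12$.

Fix $j$. At points $u\in\mathbb Z+\frac12$, inequality (14) shows that $|R(4^u)|<\nu(\lambda_j)$ if $u\le u_j-2$, and that $|R(4^u)|>\nu(\lambda_j)$ if $u\ge u_j+2$. The intermediate value theorem gives distinct solutions of $R(4^u)=\nu(\lambda_j)$ as follows:

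- one in $(i-\frac12,i+\frac12)$ for each $i\in\mathcal B$ below $u_j$, where $R$ has a simple pole;
- one in $(i-\frac12,i+\frac12)$ for each $i\in\mathcal A$ above $u_j$, where $R$ changes sign;
- one between the half-integers in $(u_j-3,u_j-2]$ and $[u_j+2,u_j+3)$, where $R$ is positive.

These are $|\mathcal A|+1=\deg R$ solutions, so there are no others.

**The optimizer.** As $y$ runs over $(0,\infty)$, the value $R(-y)$ runs continuously from $0$ to $-\infty$. Choose $0<y_0<y_1$ with $R(-y_0)=\nu(0)$ and $R(-y_1)=\nu(\infty)$. By (14) and (13),

$$
\log_4\frac{y_1}{y_0}\le u_n-u_1+6\le\frac{\log_4(4\kappa)}{m+1}+d(m+3)^2+6 .
$$

Define $r\in(0,1)$ by $\frac{1+r}{1-r}=\sqrt{y_1/y_0}$, and set

$$
f(w)=\nu^{-1}\bigg(R\Big(-y_1\Big(\frac{1-rw}{1+rw}\Big)^2\Big)\bigg).
$$

This real rational function has degree at most $p$, with $f(0)=\infty$ and $f(1)=0$. For $|w|<1/r$, the argument of $R$ avoids $[0,\infty)$, so $f$ omits every $\lambda_j$.

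Take $M(w)=-(1-w)/(wf(w))$. It is holomorphic at zero and has degree at most $p-1$. For this filter,

$$
E_{\lambda_j}(w)=\frac{f(w)}{(1-w)\,(f(w)-\lambda_j)}
$$

is holomorphic on $|w|<1/r$. The rate is therefore at most $r$, and $\tau\le\sqrt{y_1/y_0}\le C_m^{\,d}\,\kappa^{1/(2m+2)}$. ∎
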